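\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Loss}{\mathit{Loss}}

\title{A Short Convergence Proof for Distributed Graph Neural Network Training with Stale Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stale node representations make distributed training of Graph Neural Networks (GNNs) cheaper, but they bias the gradient. For their framework DIGEST, Chai, Bai, Zhao and Cheng state the convergence rate $\mathcal{O}(T^{-2/3}M^{-1/3})$, where $T$ counts iterations and $M$ counts subgraphs. Their proof imports its central estimate from a chain of layer-by-layer lemmas for PipeGCN and leaves the dependence on $M$ unexplained. This paper gives a short, self-contained proof. The stale gradient is a formula of bounded depth in the last few weight iterates, and the same formula returns the exact gradient when those iterates coincide. A single Lipschitz estimate therefore controls the error, and the usual descent inequality finishes the argument. We obtain the theorem with the original learning rate and iteration count, and with a constant $E$ that is independent of the partition. The same proof covers any bounded staleness and gives the rate $\mathcal{O}(T^{-1}M^{-1/2})$ at a constant learning rate.
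\end{abstract}

\section{Introduction}

\emph{Graph Neural Networks} are a standard tool for learning from relational data~\cite{kipf}. A graph that is too large for one device is split among several, and every layer then needs values held by other devices. DIGEST~\cite{digest} reduces this traffic by reading those values from an earlier iteration. Its main theoretical result~\cite[Theorem~2, formally Theorem~5]{digest} says that synchronous training still converges: the average squared gradient norm is $\mathcal{O}(T^{-2/3}M^{-1/3})$.

Earlier analyses of staleness fall into two groups, which we call ``\emph{assumption-based}'' and ``\emph{tracking-based}''. Assumption-based analyses postulate that representations vary little over time and propagate that bound through the network. Examples are GNNAutoScale~\cite{gas} and, more recently, SNI-GNN~\cite{sni}. Tracking-based analyses derive such a bound from the learning rate. They include VR-GCN~\cite{vrgcn} and Dorylus~\cite{dorylus}, as well as IGLU~\cite{iglu} and PipeGCN~\cite{pipegcn}, which both reach $\mathcal{O}(T^{-2/3})$ in full-batch training. PipeGCN is the closest to our setting. It first bounds how much each intermediate feature and feature gradient changes between iterations, then bounds the errors of these quantities, and concludes in its Corollary~A.10 that the gradient error is proportional to the learning rate. The proof in~\cite{digest} rests on that corollary, and the same rate is later stated for the related method SAT~\cite{sat}.

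We show that the intermediate quantities need not be tracked separately. Two ideas that we use are known. That a cache depends only on recent weights, after a warm-up proportional to the depth, appears in~\cite{vrgcn,dorylus}. Charging delay errors to the squared lengths of recent steps is classical in asynchronous optimization; see~\cite{tba} and~\cite[Section~7.5]{bt}. Our contributions are the following.
\begin{itemize}
\item \textbf{Replacing the layer-by-layer lemmas with one estimate.} We treat the forward and backward passes, stale or exact, as one formula. A single induction on its depth yields bounded gradients, smoothness of the objective and the staleness error together. No result from~\cite{digest} or~\cite{pipegcn} is used.
\item \textbf{Proving the full theorem, including the dependence on $M$.} The constant $E$ does not depend on the partition, and every $\epsilon>0$ is allowed. We need neither equal subgraph sizes nor a separate smoothness assumption on the objective.
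\item \textbf{Obtaining a faster rate from the same argument.} With a constant learning rate, the dependence on $T$ is $\mathcal{O}(T^{-1})$, as for exact gradient descent.
\end{itemize}

\section{Background and Problem Formulation}

This section fixes the model, the training recursion and the assumptions. We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices, $\|\cdot\|_{\mathrm{op}}$ for the spectral norm, and $\circ$ for the entrywise product.

\medskip\noindent\textbf{Graph Neural Networks.} As in the formal theorem of~\cite{digest}, the model is an $L$-layer GCN with feature matrix $X$, propagation matrix $P$, entrywise activation $\sigma$ and weights $W=(W^{(1)},\dots,W^{(L)})$. Thus $H^{(0)}=X$ and $H^{(\ell)}=\sigma(PH^{(\ell-1)}W^{(\ell)})$. The nodes are partitioned into nonempty sets $\cV_1,\dots,\cV_M$, and the objective is the mean of the local losses,
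\begin{equation}\label{eq:loss}
\cL(W)=\frac1M\sum_{m=1}^M\frac1{|\cV_m|}\sum_{v\in\cV_m}\Loss\big(h_v^{(L)},y_v\big),
\end{equation}
where $h_v^{(L)}$ is row $v$ of $H^{(L)}$. For parts of equal size, the case treated in~\cite{digest}, this is the average loss over all nodes. We denote a minimizer by $W^*$.

\medskip\noindent\textbf{Distributed Training for GNNs.} Write $P=P_{in}+P_{out}$, where $P_{in}$ keeps the entries whose two nodes lie in the same part. Iteration $t\ge1$ reads values of other parts from an iteration $s=s(t)$ with $t-\tau\le s\le t$, where $\tau\ge1$ is a fixed integer. With the rows of all workers stacked, the iteration is $H_t^{(0)}=X$ and
\begin{gather}
A_t^{(\ell)}=P_{in}H_t^{(\ell-1)}+P_{out}H_s^{(\ell-1)},\qquad
Z_t^{(\ell)}=A_t^{(\ell)}W_t^{(\ell)},\qquad
H_t^{(\ell)}=\sigma\big(Z_t^{(\ell)}\big),\label{eq:forward}\\
J_t^{(L)}=S\big(H_t^{(L)}\big),\quad
D_t^{(\ell)}=J_t^{(\ell)}\circ\sigma'\big(Z_t^{(\ell)}\big),\quad
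J_t^{(\ell-1)}=\big(P_{in}^\top D_t^{(\ell)}+P_{out}^\top D_s^{(\ell)}\big)W_t^{(\ell)\top},\label{eq:backward}\\
g_t^{(\ell)}=\frac1{\sqrt M}\,A_t^{(\ell)\top}D_t^{(\ell)},\qquad
W_{t+1}=W_t-\eta\,g_t.\label{eq:update}
\end{gather}
Here $g_t=(g_t^{(1)},\dots,g_t^{(L)})$, and for $v\in\cV_m$, row $v$ of $S(H)$ is
\[
S(H)_v=\frac{\nabla\Loss(h_v,y_v)}{\sqrt M\,|\cV_m|}.
\]
The matrices $H_s^{(\ell)}$ and $D_s^{(\ell)}$ with $s\le0$ form the \emph{initial cache}, which may for instance be zero.

For $s=t-1$, this is the recursion analyzed in the appendix of~\cite{digest}, with the layer indices made consistent. We have only split the server's averaging factor $1/M$ evenly between $S$ and Eq.~\eqref{eq:update}. This does not change the iterates, because the backward pass is linear in the values of $S$ and the cached $D$. The schedule with synchronization interval $N$ in~\cite{digest} is covered by $\tau=2N$.

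\medskip\noindent\textbf{Assumptions.} We use the three assumptions of~\cite{digest}, with one number $K\ge3$ bounding all their constants.

\begin{assumption}\label{ass:loss}
For every node $v$, the function $\Loss(\cdot,y_v)$ and its gradient are $K$-Lipschitz.
\end{assumption}

\begin{assumption}
The functions $\sigma$ and $\sigma'$ are $K$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:bounded}
We have $\|X\|\le K$ and $\|P\|_{\mathrm{op}}\le K$, and the iterates $W_t$ lie in the convex set $\cB=\{W:\|W^{(\ell)}\|\le K\text{ for all }\ell\}$.
\end{assumption}

\noindent We also take $K$ large enough to bound the norms of the initial cache matrices and of $\sigma(\mathbf 0)$, where $\mathbf 0$ is the zero matrix of any layer's size.

\medskip\noindent\textbf{Challenges.} The difficulty is to bound $g_t-\nabla\cL(W_t)$. Each cached value was itself computed from cached values, and forward errors feed into the backward pass. Moreover, the workers' errors are deterministic, so the factor in $M$ cannot come from averaging independent noise.

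\section{Proposed Method}\label{sec:method}

Our method is to unroll the recursion completely before estimating anything. Substitute Eqs.~\eqref{eq:forward} and~\eqref{eq:backward} repeatedly into $\sqrt M g_t^{(\ell)}=A_t^{(\ell)\top}D_t^{(\ell)}$, leaving the weights as they are. The result is a formula, that is, an expression tree, which we call $F_t^{(\ell)}$. Its leaves are $X$, weight matrices and initial cache matrices. Its internal nodes apply five operations:
\begin{equation}\label{eq:ops}
P_{in}U+P_{out}V,\qquad UV,\qquad \sigma(U),\qquad U\circ\sigma'(V),\qquad S(U),
\end{equation}
with transposes allowed in the first two. Put $q=2L\tau$. The formula has three properties.

\medskip\noindent\textbf{Bounded depth.} A path from the root to a leaf passes through each layer at most once in the backward pass and once in the forward pass, meeting at most three operations each time. Hence the depth is at most $6L$, whatever $t$ is.

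\medskip\noindent\textbf{Finite memory.} Such a path makes at most $2L$ stale reads, and each goes back at most $\tau$ iterations. For $t>q$, the only leaves are therefore $X$ and blocks of $W_{t-q},\dots,W_t$.

\medskip\noindent\textbf{Exactness at frozen weights.} Let $t>q$, and replace all of $W_{t-q},\dots,W_t$ in the formula by one $W$. Going through Eqs.~\eqref{eq:forward} and~\eqref{eq:backward} in the order of computation, each quantity becomes independent of its time index. Since $P_{in}+P_{out}=P$, the equations are then ordinary backpropagation for $\sqrt M\cL$. Hence $F_t^{(\ell)}$ evaluates to $\sqrt M\,\nabla_{W^{(\ell)}}\cL(W)$.

\medskip
Stale and exact gradients are thus values of the same formula. It remains only to check that a formula of bounded depth is bounded and Lipschitz in its leaves.

\section{Theoretical Analyses}

We state the gradient error bound and then the convergence theorem. Assumptions~\ref{ass:loss}--\ref{ass:bounded} are in force throughout, and the appendix contains both proofs.

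\subsection{Error bound on stale gradients}

\begin{theorem}\label{thm:error}
There is a constant $C$, depending only on $K$ and $L$, such that the following hold with $c=C/\sqrt M$.
\begin{enumerate}
\item[(a)] $\|g_t\|\le c$ for all $t\ge1$. On $\cB$, the gradient $\nabla\cL$ has norm at most $c$ and is $c$-Lipschitz.
\item[(b)] $\|g_t-\nabla\cL(W_t)\|\le c\max_{1\le j\le q}\|W_t-W_{t-j}\|$ for all $t>q$.
\end{enumerate}
\end{theorem}

In particular, the error after the warm-up is at most $qc^2\eta$. This is the type of estimate that~\cite{digest} takes from~\cite[Corollary~A.10]{pipegcn}. We make no attempt to optimize $C$.

\subsection{Convergence of synchronous DIGEST}

Let $\Delta=\cL(W_1)-\cL(W^*)$, and exclude the trivial case $\Delta=0$.

\begin{theorem}\label{thm:main}
Let $E=2qC^2$, which depends only on $K$, $L$ and $\tau$.
\begin{enumerate}
\item[(a)] If $0<\eta\le1/(2qc)$, then for every $T\ge1$,
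\[
\sum_{t=1}^T\|\nabla\cL(W_t)\|^2\le\frac{2\Delta}{\eta}+\frac{2E}{M}.
\]
\item[(b)] For every $\epsilon>0$, the choices $\eta=\frac{\sqrt{M\epsilon}}{E}$ and $T=\big\lceil\Delta\frac{E}{\sqrt M}\epsilon^{-3/2}\big\rceil$ give
\[
\frac1T\sum_{t=1}^T\|\nabla\cL(W_t)\|^2\le\frac{2(\Delta E)^{2/3}+2E}{T^{2/3}M^{1/3}}.
\]
\end{enumerate}
\end{theorem}

Part (b) with $s=t-1$ is the theorem of~\cite{digest}, with $T$ rounded up to an integer. Part (a) with $\eta=1/(2qc)$ gives the faster rate
\[
\frac1T\sum_{t=1}^T\|\nabla\cL(W_t)\|^2\le\frac{4qC(\Delta+C)}{T\sqrt M}.
\]
PipeGCN multiplies the stale $D_s^{(\ell)}$ in Eq.~\eqref{eq:backward} by $W_s^{(\ell)\top}$ instead of $W_t^{(\ell)\top}$. The three properties of Section~\ref{sec:method} are unaffected, so both theorems also hold for that variant.

\subsection{Scope of the guarantee}

\noindent\textbf{The factor in $M$.} This factor comes from the averaging in Eq.~\eqref{eq:loss}, combined with the fact that $K$ bounds the norm of the entire feature matrix. It should not be read as a speedup from parallelism. Indeed, for equal parts with no edges between them, the iterates at a given $\eta$ are exactly those of a single machine.

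\medskip\noindent\textbf{The backward exchange.} The term $P_{out}^\top D_s^{(\ell)}$ belongs to the recursion for which~\cite{digest} proves its theorem, although Algorithm~1 there lists only the exchange of representations. Dropping backward messages is known to bias the gradient~\cite{lmc}, and without this term the theorem is false. Take two nodes in different parts, two linear layers with scalar weights, and
\[
P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad X=\begin{pmatrix}1\\1\end{pmatrix},\qquad \Loss(h,y)=\sqrt{1+(h-1)^2}.
\]
Start from $W_1=(0,1)$ with a zero cache. Since $P_{in}=0$, dropping the term gives $J_t^{(1)}=0$, so the first weight stays zero. Then $A_t^{(2)}=0$, so the second weight does not move either. Yet $\|\nabla\cL(W_t)\|^2=1/2$ for all $t$.

\section{Conclusion}

A stale gradient is ordinary backpropagation in which different occurrences of the weights are taken from different recent iterations. From this viewpoint, the convergence theorem of DIGEST follows from one induction and one telescoping sum. The argument also accounts for the dependence on the number of subgraphs, and shows that bounded staleness preserves the $\mathcal{O}(T^{-1})$ rate of gradient descent.

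\appendix
\section{Appendix: Theoretical Proof}

\subsection{Proof of Theorem~\ref{thm:error}}

\begin{proof}
Let $R\ge K$. Suppose that the arguments of an operation in Eq.~\eqref{eq:ops} stay in the ball of radius $R$, and that each moves by at most $\delta$. Then the output satisfies the following bounds.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $P_{in}U+P_{out}V$ & $UV$ & $\sigma(U)$ & $U\circ\sigma'(V)$ & $S(U)$\\
\midrule
Norm at most & $3KR$ & $R^2$ & $K+KR$ & $KR$ & $K$\\
Change at most & $3K\delta$ & $2R\delta$ & $K\delta$ & $(K+KR)\delta$ & $K\delta$\\
\bottomrule
\end{tabular}
\end{center}
For the first column, $P_{in}$ consists of diagonal blocks of $P$, so $\|P_{in}\|_{\mathrm{op}}\le K$ and $\|P_{out}\|_{\mathrm{op}}\le2K$. The middle columns use $|\sigma'|\le K$ and submultiplicativity of $\|\cdot\|$ for both products. For the last column, each row of $S$ is $K$-Lipschitz in the corresponding row of $U$, and
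\[
\|S(U)\|^2\le\sum_{m=1}^M|\cV_m|\,\frac{K^2}{M|\cV_m|^2}\le K^2.
\]
Since $R\ge K\ge3$, every norm in the table is at most $R^3$ and every change is at most $R^3\delta$.

Set $R_0=K$ and $R_{k+1}=R_k^4$, and consider formulas whose leaves stay in the ball of radius $K$. By induction on $k$, using the table with $R=R_k$, a formula of depth at most $k$ has norm at most $R_k$, and it moves by at most $R_k\delta$ when each leaf moves by at most $\delta$.

Take $C=\sqrt L\,R_{6L}$. By bounded depth, the tuple $M^{-1/2}(F_t^{(1)},\dots,F_t^{(L)})$ has norm at most $c$ and moves by at most $c\delta$. At the actual leaves it equals $g_t$. For $t>q$, with the weights frozen at $W\in\cB$, it equals $\nabla\cL(W)$. This gives both norm bounds in (a). Comparing weights frozen at $W$ with weights frozen at $W'$ gives the Lipschitz bound in (a). Comparing the actual weights with weights frozen at $W_t$ gives (b), by finite memory.
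\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $e_t=g_t-\nabla\cL(W_t)$, and note that $E/M=2qc^2$.

(a) Since $\nabla\cL$ is $c$-Lipschitz on the convex set $\cB$,
\[
\cL(W_{t+1})\le\cL(W_t)-\eta\langle\nabla\cL(W_t),g_t\rangle+\frac{c\eta^2}{2}\|g_t\|^2.
\]
Using $2\langle\nabla\cL(W_t),g_t\rangle=\|\nabla\cL(W_t)\|^2+\|g_t\|^2-\|e_t\|^2$ and $c\eta\le\frac12$, we get
\begin{equation}\label{eq:descent}
\|\nabla\cL(W_t)\|^2\le\frac2\eta\big(\cL(W_t)-\cL(W_{t+1})\big)+\|e_t\|^2-\frac12\|g_t\|^2.
\end{equation}
For $t\le q$, Theorem~\ref{thm:error}(a) gives $\|e_t\|^2\le4c^2$. For $t>q$, Theorem~\ref{thm:error}(b), the Cauchy--Schwarz inequality and $c\eta\le1/(2q)$ give
\[
\|e_t\|^2\le\Big(c\eta\sum_{j=1}^q\|g_{t-j}\|\Big)^2\le\frac1{4q}\sum_{j=1}^q\|g_{t-j}\|^2.
\]
Hence $\sum_{t=1}^T\|e_t\|^2\le4qc^2+\frac14\sum_{t=1}^T\|g_t\|^2$. Summing Eq.~\eqref{eq:descent} over $t$ and using $\cL(W_{T+1})\ge\cL(W^*)$ proves (a).

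(b) Let $T_0=\Delta E M^{-1/2}\epsilon^{-3/2}$, so that $T=\lceil T_0\rceil$ and
\[
\Delta/\eta=T_0\epsilon=(\Delta E)^{2/3}(T_0/M)^{1/3}.
\]
If $\eta\le1/(2qc)$, part (a) bounds $\sum_{t=1}^T\|\nabla\cL(W_t)\|^2$ by $2T_0\epsilon+2E/M$. Otherwise $c<2qc^2\eta=\sqrt{\epsilon/M}$, and Theorem~\ref{thm:error}(a) bounds the same sum by $(T_0+1)c^2\le T_0\epsilon+E/M$. In both cases, since $T_0\le T$ and $1/M\le(T/M)^{1/3}$,
\[
\sum_{t=1}^T\|\nabla\cL(W_t)\|^2\le\big(2(\Delta E)^{2/3}+2E\big)\,(T/M)^{1/3}.
\]
Dividing by $T$ proves (b).
\end{proof}

\end{document}
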